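\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{Linear-Time User-Level DP-SCO via a Cumulative Outlier Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghazi, Kumar, Liu and Manurangsi (2025) gave a linear-time algorithm for user-level differentially private stochastic convex optimization (DP-SCO) with nearly optimal excess risk, for smooth losses with diagonally dominant Hessians. We give a short proof of their guarantee over its entire parameter range, using a simpler algorithm. We run SGD with a weighted mean of the users' gradients, add up an outlier score along the trajectory, and test the total once per phase. A single induction bounds the sensitivity of the score and of all iterates. The proof needs no median or trimmed mean, no debiasing step and no sparse vector technique. It works in Euclidean space, so diagonal dominance is not needed either.
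\end{abstract}

\section{Introduction}

A person who supplies data to a learning system usually supplies many examples, and a privacy guarantee should cover all of them. This is the purpose of \emph{user-level} differential privacy (DP) \cite{DMNS06,LSA21}. Call two datasets \emph{neighboring} if one is obtained from the other by replacing the data of one user. For random variables $U,U'$, write $U\approx_{\eps,\delta}U'$ if, for every event $\mathcal O$,
\[
\Pr[U\in\mathcal O]\le e^\eps\Pr[U'\in\mathcal O]+\delta
\quad\text{and}\quad
\Pr[U'\in\mathcal O]\le e^\eps\Pr[U\in\mathcal O]+\delta .
\]
An algorithm is $(\eps,\delta)$-\emph{user-level DP} if its outputs on any two neighboring datasets are related in this way.

\paragraph{DP-SCO.}
In DP stochastic convex optimization, each of $n$ users holds $m$ samples from a distribution $\mathcal P$, and we must privately minimize $F(x):=\E_{z\sim\mathcal P}f(x;z)$ over a convex set $\X\subset\R^d$. For $m=1$ and smooth losses, \cite{FKT20} obtained the optimal rate in one pass. The user-level problem was introduced in \cite{LSA21}. Its optimal Euclidean rate, $\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\eps\sqrt m}$ up to logarithms, was attained in \cite{BS23,AL24,LLA24} with superlinearly many gradient computations. The linear-time algorithm of \cite{LLA24} has a suboptimal rate.

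Ghazi, Kumar, Liu and Manurangsi \cite{GKLM25} gave a linear-time algorithm over an $\ell_\infty$-ball, for losses with diagonally dominant Hessians. Its rate is optimal up to logarithms and a factor $1/\eps$. In later work \cite{GKLM26}, they reach optimal rates in nearly linear time. Our aim is a simple proof of the main theorem of \cite{GKLM25}.

\subsection{Technical Challenges in the Linear-Time Setting}

The method of \cite{FKT20} runs SGD without noise and perturbs the average iterate. It is private because gradient steps are nonexpansive \cite{HRS16}: a discrepancy created by one data point never grows. A typical user's average gradient is within $\tilde O(1/\sqrt m)$ of $\nabla F$, and we would like to calibrate the noise to this scale. Privacy must hold on every dataset, however, so outliers have to be suppressed. This can destroy nonexpansiveness, an obstacle pointed out in \cite{LLA24}.

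The solution in \cite{GKLM25} is a coordinate-wise estimator that keeps every step nonexpansive in $\ell_\infty$, which is where diagonal dominance enters. There is no direct Euclidean analogue: for $d>1$, only affine aggregation rules keep the step nonexpansive for all smooth convex losses \cite{BLGB26}.

\subsection{Our Techniques and Contributions}

\paragraph{Key Idea: Bound the Total Expansion.}
We allow steps to expand, and pay for the expansion out of one budget for the whole run. In each batch of $B=\tilde O(1/\eps)$ users, a user's \emph{outlier score} is a smoothed fraction of the batch whose gradients are far from that user's. The score determines the user's weight. Let $S$ be the sum of all scores in all steps, and compare the runs on two neighboring datasets.
\begin{itemize}
\item If the iterates are close, each term of $S$ not involving the replaced user changes by a factor $1\pm O(1/B)$. So if $S=O(B)$, the scores and the weights change by $O(1)$ \emph{in total}, however long the run is.
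\item With its weights frozen, a step is a gradient step on a convex function and is nonexpansive. So the iterates separate only in proportion to the total change of the weights.
\end{itemize}
Each observation supplies the hypothesis of the other, and one induction proves both conclusions. It remains to test privately that $S=O(B)$. On i.i.d.\ data, with high probability all weights equal $1$, and the algorithm is ordinary minibatch SGD.

\paragraph{Main Result and Implications.}
We recover the privacy guarantee, gradient count and excess risk of \cite[Theorem~3.1]{GKLM25} under the same conditions on the problem parameters, and without diagonal dominance (Theorem~\ref{thm:main}). The algorithm that achieves them is ours rather than theirs. The result follows from a bound for arbitrary compact convex domains (Theorem~\ref{thm:euclid}).

\paragraph{Comparison with Prior Work.}
The privacy proof of \cite{GKLM25} rests on six lemmas. They treat $\ell_\infty$-contractivity, a debiasing projection, the first iterate, the later iterates, datasets that are not ``aligned'', and the queries passed to $\mathsf{AboveThreshold}$. Lemma~\ref{lm:sens} replaces all six. According to its abstract, \cite{GKLM26} places the sparse vector technique inside the SGD loop, removes outliers adaptively, and develops a robust divergence analysis. Our loop is deterministic, so privacy reduces to perturbing one number and one vector. Our contribution is the proof. We claim no priority for optimal rates, and we do not compare our parameter range with that of \cite{GKLM26}.

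\paragraph{Sources of the Ingredients.}
Localization is due to \cite{FKT20}. Filtering points by how many others lie nearby comes from FriendlyCore \cite{TCK22}, and was used for user-level gradients in \cite{AL24}. Our test is an instance of propose-test-release \cite{DL09}, which \cite{GKK23} applied to user-level optimization. Deterministic stable weights, certified by a low-sensitivity score, appear in private mean estimation in \cite{BHS23}. The use of an exponential kernel for multiplicative stability is taken from \cite{GKLM25}. Their kernel measures closeness. Ours measures remoteness, so it is negligible on typical data and can be summed over the entire trajectory.

\section{Preliminaries}

A dataset consists of $n$ users with $m$ samples each. Privacy is required for all datasets. For utility, the $nm$ samples are i.i.d.\ from $\mathcal P$, and $x^*$ denotes a minimizer of $F$ on $\X$. As in \cite{GKLM25}, losses are convex and twice differentiable, and running time is measured in gradient computations. The standard tools we use are stated in Appendix~\ref{app:tools}.

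\begin{assumption}[The setting of \cite{GKLM25}]\label{as:box}
The domain $\X$ is an $\ell_\infty$-ball of radius $D$. For all $x\in\X$ and all $z$, we have $\|\nabla f(x;z)\|_\infty\le G$ and $\max_i\sum_j|\nabla^2f(x;z)_{ij}|\le\beta$.
\end{assumption}

\begin{assumption}[Euclidean setting]\label{as:euclid}
The domain $\X$ is compact and convex, with $\ell_2$-diameter at most $R$. For all $x\in\X$ and all $z$, we have $\|\nabla f(x;z)\|_2\le L$ and $0\preceq\nabla^2f(x;z)\preceq\beta I$.
\end{assumption}

No eigenvalue of a symmetric matrix exceeds its largest absolute row sum. Hence Assumption~\ref{as:box} implies Assumption~\ref{as:euclid} with the same $\beta$ and
\begin{equation}\label{eq:convert}
L=G\sqrt d,\qquad R=2D\sqrt d .
\end{equation}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\Pi_K$ for the Euclidean projection onto a closed convex set $K$. Logarithms without a base are natural, and $\tilde O$ hides a fixed power of $\log(nmd/\delta)$.

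\section{Main Algorithm}\label{sec:alg}

Our goal is the following statement.

\begin{theorem}[{\cite[Theorem 3.1]{GKLM25}}, without diagonal dominance]\label{thm:main}
Let Assumption~\ref{as:box} hold, with $\eps\le O(1)$, $n\ge\log^2(nd/\delta)/\eps$, $m\le n^{O(\log\log n)}$ and
\[
\beta\le\frac GD\left(\frac{\sqrt n\,\eps}{\sqrt m\log(nmd/\delta)}+\frac{\sqrt{d\log(1/\delta)\log(nmd)}}{\sqrt m\,\eps}\right).
\]
There is an $(\eps,\delta)$-user-level DP algorithm that computes at most $nm$ gradients and whose output $\hat x$ on i.i.d.\ data satisfies
\[
\E[F(\hat x)-F(x^*)]\le GD\cdot\tilde O\left(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\eps^2\sqrt m}\right).
\]
\end{theorem}

Following \cite{FKT20}, Algorithm~\ref{alg:loc} works in $k$ phases on disjoint sets of users, and divides the step size by a ratio $r\ge2$ after each phase. Given $\eps\in(0,1]$, $\delta\in(0,1)$ and $r$, set
\begin{gather*}
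\sigma=\frac L{\sqrt m},\qquad \lambda=5+2\log(nm),\qquad \tau=\lambda\sigma,\qquad
A=\frac{6\log(4/\delta)}\eps,\qquad B=\lceil12A+6\rceil,\\
k=\lceil\log_r(nm)\rceil,\qquad T=\Big\lfloor\frac n{kB}\Big\rfloor,\qquad
M=5\tau\sqrt{rd}+\sigma\sqrt{\frac{2T}B},\qquad
\eta_1=\min\Big\{\frac RM,\frac1{120\lambda\beta}\Big\}.
\end{gather*}
Here $\sigma$ bounds the typical deviation of a user's average gradient, and $\tau$ is the distance at which two gradients count as far apart. Note that $B>100$.

\begin{theorem}[Euclidean Guarantee]\label{thm:euclid}
Let Assumption~\ref{as:euclid} hold and let $n\ge\max\{2,kB\}$. Algorithm~\ref{alg:loc} is $(\eps,\delta)$-user-level DP and computes at most $nm$ gradients. On i.i.d.\ data,
\[
\E[F(y_k)-F(x^*)]\le5LR\sqrt{\frac k{nm}}+\frac{\lambda kB}n\left(15LR\sqrt{\frac{rd}m}+120\beta R^2\right).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Localization with One Test per Phase}\label{alg:loc}
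Fix $y_0\in\X$ and, by index, $k$ disjoint groups of $TB$ users\;
\For{$s=1,\dots,k$}{
Run Algorithm~\ref{alg:sgd} on group $s$, from $y_{s-1}$, with step size $\eta_s=\eta_1r^{1-s}$, to get $(\bar x_s,S_s)$\;
Draw $\nu_s$ with density proportional to $e^{-\eps|\nu|/6}$ on $[-A,A]$\;
Draw $\zeta_s\sim\mathcal N(0,(5\eta_s\tau)^2I_d)$\;
Set $y_s=\Pi_\X(\bar x_s+\zeta_s)$ if $S_s+\nu_s\le A+1$, and $y_s=y_{s-1}$ otherwise\;
}
\Return $y_k$\;
\end{algorithm}

The test in Algorithm~\ref{alg:loc} always passes if $S_s\le1$. It always fails if $S_s>B/6$, because $B/6\ge2A+1$. The inner loop, Algorithm~\ref{alg:sgd}, uses the kernel
\[
\varphi(\rho):=\min\{1,e^{(\rho-\tau)/\sigma}\}.
\]
This kernel equals $1$ for $\rho\ge\tau$, and its logarithm is $(1/\sigma)$-Lipschitz.

\begin{algorithm}[ht]
\caption{Weighted SGD}\label{alg:sgd}
\textbf{Input:} users $\{Z_{t,i}\}_{t\in[T],i\in[B]}$, initial point $x_0\in\X$, step size $\eta$\;
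\For{$t=1,\dots,T$}{
Gradients: $q_{t,i}=\frac1m\sum_{z\in Z_{t,i}}\nabla f(x_{t-1};z)$ for $i\in[B]$\;
Scores: $a_{t,i}=\frac1B\sum_{j\in[B]}\varphi(\|q_{t,i}-q_{t,j}\|)$ for $i\in[B]$\;
Weights: $w_{t,i}=\Pi_{[0,1]}(2-6a_{t,i})$ for $i\in[B]$\;
$g_t=\sum_iw_{t,i}q_{t,i}\big/\sum_iw_{t,i}$, or $g_t=0$ if all weights vanish\;
$x_t=\Pi_\X(x_{t-1}-\eta g_t)$\;
}
\Return $\bar x=\frac1T\sum_{t=1}^Tx_t$ and $S=\sum_{t,i}a_{t,i}$\;
\end{algorithm}

\paragraph{Sensitivity of Algorithm~\ref{alg:sgd}.}
The next lemma is the core of the argument. It is deterministic, and it assumes a small score for only one of the two datasets.

\begin{lemma}[Sensitivity]\label{lm:sens}
Suppose $120\lambda\beta\eta\le1$. Let $(\bar x,S)$ and $(\bar x',S')$ be the outputs of Algorithm~\ref{alg:sgd} on neighboring datasets, from the same initial point. If $S\le B/6$, then
\[
|S-S'|\le3\qquad\text{and}\qquad\|\bar x-\bar x'\|\le\Delta:=120\eta\tau/B .
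\]
\end{lemma}

\paragraph{Privacy proof.}
On two neighboring datasets, either both tests fail with certainty, or Lemma~\ref{lm:sens} applies and the noise hides the difference.

\begin{lemma}[Privacy Guarantee]\label{lm:priv}
Algorithm~\ref{alg:loc} is $(\eps,\delta)$-user-level DP.
\end{lemma}

\paragraph{Utility proof.}
Define the \emph{plain run} to be Algorithm~\ref{alg:loc} with every weight set to $1$ and every test declared passed, on the same data and with the same noise. It is a minibatch version of the phased SGD of \cite{FKT20}, and we analyze it by their argument.

\begin{lemma}[Agreement]\label{lm:agree}
On i.i.d.\ data, Algorithm~\ref{alg:loc} and the plain run have the same output with probability at least $1-1/(nm)$.
\end{lemma}

\begin{lemma}[Localization]\label{lm:loc}
On i.i.d.\ data, the output of the plain run satisfies
\[
\E[F(y_k)-F(x^*)]\le4LR\sqrt{\frac k{nm}}+\frac{\lambda kB}n\left(15LR\sqrt{\frac{rd}m}+120\beta R^2\right).
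\]
\end{lemma}

\paragraph{Main Result.}
Each sample is used for at most one gradient. Every point of $\X$ has excess risk at most $LR$, so disagreement with the plain run costs at most $LR/(nm)$ in expectation. Lemmas~\ref{lm:priv}--\ref{lm:loc} therefore prove Theorem~\ref{thm:euclid}. Theorem~\ref{thm:main} is obtained by taking $r=2/\eps$ and substituting \eqref{eq:convert}. Appendix~\ref{app:proofs} contains this calculation and the proofs of the four lemmas.

\section{Conclusion}

Linear-time user-level DP-SCO does not require an estimator that makes every step nonexpansive. It is enough to control the total change of the weights, and one number certifies this. We close with three comments.
\begin{itemize}
\item \textbf{Dependence on $\eps$.} With $r=2$, Theorem~\ref{thm:euclid} gives the rate $LR\cdot\tilde O\big(\frac1{\sqrt{nm}}+\frac{\sqrt d}{n\eps\sqrt m}\big)$ whenever $n\ge B\lceil\log_2(nm)\rceil$ and $\beta\le\frac LR\cdot\frac{\eps\sqrt n+\sqrt d}{\sqrt m}$. We take a larger $r$ in Theorem~\ref{thm:main} only to cover its smallest values of $n$.
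\item \textbf{Arithmetic Cost.} The scores take $O(nBd)$ operations in total, as do the pairwise comparisons in \cite{GKLM25}.
\item \textbf{Smoothness.} The term $\tilde O(\beta R^2/(n\eps))$ does not decrease with $m$, since we take only one step per batch of users. Our argument gives nothing for nonsmooth losses.
\end{itemize}

\appendix

\section{Standard Tools}\label{app:tools}

\subsection{Differential Privacy}

The relation $\approx_{\eps,\delta}$ is preserved by post-processing, and its parameters add when independent outputs are released together \cite{DR14}.

\begin{proposition}[Noise Addition]\label{prop:noise}
Let $\eps,\delta\in(0,1/2]$ and $\|u-u'\|\le c$. Then $u+\xi\approx_{\eps,\delta}u'+\xi$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\xi\sim\mathcal N(0,b^2I_d)$ with $b>\frac c\eps\sqrt{2\log(1.25/\delta)}$ \cite[Theorem A.1]{DR14}.
\item[(ii)] $u,u'\in\R$, and $\xi$ has density proportional to $e^{-\eps|\xi|/c}$ on $|\xi|\le\frac c\eps\log\frac2\delta$ \cite{GDGK20}.
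\end{enumerate}
\end{proposition}

In (ii), the two densities are within a factor $e^\eps$ on their common support, and each has mass at most $\frac{e^\eps-1}{2(2/\delta-1)}\le\delta$ outside it.

\subsection{Concentration}

\begin{proposition}[Bounded Differences, exponential form \cite{McD89}]\label{prop:mcd}
Let $Y$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\E e^{Y-\E Y}\le e^{Nc^2/8}$.
\end{proposition}

\subsection{Optimization}

The projection $\Pi_\X$ is nonexpansive. So is $x\mapsto x-\eta\nabla h(x)$ on $\X$ when $0\preceq\nabla^2h\preceq\beta I$ and $\eta\beta\le2$, since its Jacobian has operator norm at most $1$. We also use the textbook bound for smooth SGD (cf.\ \cite[Section 6.2]{Bub15}), with a proof included to fix the constants.

\begin{proposition}[SGD]\label{prop:sgd}
Let $F$ be convex with $\beta$-Lipschitz gradient on $\X$, and let $\eta\beta\le1/2$. Let $x_t=\Pi_\X(x_{t-1}-\eta g_t)$ with $x_0\in\X$. Suppose that, given the past, $e_t:=g_t-\nabla F(x_{t-1})$ has mean zero and $\E\|e_t\|^2\le V$. Then for every fixed $u\in\X$,
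\[
\E F\Big(\frac1T\sum_{t=1}^Tx_t\Big)-F(u)\le\frac{\|x_0-u\|^2}{2\eta T}+\eta V .
\]
\end{proposition}

\begin{proof}
Put $b_t=\|x_t-x_{t-1}\|$. Convexity with smoothness, optimality of the projection, and Young's inequality give, respectively,
\begin{align*}
F(x_t)-F(u)&\le\langle g_t-e_t,x_t-u\rangle+b_t^2/(4\eta),\\
\langle g_t,x_t-u\rangle&\le\big(\|x_{t-1}-u\|^2-\|x_t-u\|^2-b_t^2\big)/(2\eta),\\
-\langle e_t,x_t-u\rangle&\le\langle e_t,u-x_{t-1}\rangle+\eta\|e_t\|^2+b_t^2/(4\eta).
\end{align*}
Add these, take expectations, average over $t$, and apply Jensen's inequality.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:sens}}

\begin{proof}
Primes refer to the second run. Call every user other than the replaced one \emph{unchanged}. Fix $t_0\in[T]$ and suppose that $\|x_{t-1}-x'_{t-1}\|\le\Delta$ for all $1\le t\le t_0$, which is true for $t_0=1$. We show that
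\begin{equation}\label{eq:induct}
\sum_{t\le t_0}\sum_{i\in[B]}|a_{t,i}-a'_{t,i}|\le3
\qquad\text{and}\qquad
\|x_{t_0}-x'_{t_0}\|\le\Delta .
\end{equation}
By induction, \eqref{eq:induct} then holds for every $t_0\in[T]$, and the lemma follows.

\medskip\noindent\emph{Close iterates give close scores.}
For an unchanged user in a step $t\le t_0$, smoothness gives
\[
\|q_{t,i}-q'_{t,i}\|\le\beta\Delta\le\sigma/B .
\]
For a pair of unchanged users, the distance $\|q_{t,i}-q_{t,j}\|$ thus changes by at most $2\sigma/B$. Its kernel value changes by at most $e^{2/B}-1\le6/B$ times its value in the first run. Fewer than $2B$ ordered pairs involve the replaced user, and their kernel values change by at most $1$ each. The sum in \eqref{eq:induct} is therefore at most $\frac6BS+\frac1B\cdot2B\le3$.

\medskip\noindent\emph{Close scores give close iterates.}
Fix $t\le t_0$ and drop this index from $q,a,w,g,Z$. We have $w_i\ge1-3a_i$ and $\sum_ia_i\le B/6$, and we have just shown that $\sum_ia'_i\le B/6+3$. Hence
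\[
W:=\sum_iw_i\ge B/2,\qquad\sum_iw'_i\ge B/2-9>0 .
\]

A gradient of positive weight has score below $1/3$, so it is within $\tau$ of more than $2B/3$ gradients of its own batch. Take any two gradients of positive weight, from the same run or from different runs. Their sets of nearby indices share more than $B/3$ elements, and so share an unchanged user. The two gradients are thus within $2\tau+\sigma/B\le3\tau$ of each other. Since $g'$ is a convex combination of such gradients, every gradient of positive weight is within $3\tau$ of $g'$.

Let $v_i=\min\{w_i,w'_i\}$ for unchanged users, and $v_i=0$ for the replaced user. Using $\sum_iw'_i(q'_i-g')=0$, write
\[
W(g-g')=\sum_iv_i(q_i-q'_i)+\sum_i(w_i-v_i)(q_i-g')-\sum_i(w'_i-v_i)(q'_i-g').
\]
Only gradients of positive weight contribute to the last two sums. Their norms therefore add up to at most $3\tau\mu_t$, where $\mu_t:=\sum_i(w_i+w'_i-2v_i)$. The first sum equals $W(\nabla h(x_{t-1})-\nabla h(x'_{t-1}))$ for the function
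\[
h(x):=\sum_i\frac{v_i}W\cdot\frac1m\sum_{z\in Z_i}f(x;z),
\]
in which the coefficients $v_i/W$ are held fixed. They are nonnegative and sum to at most $1$, so $0\preceq\nabla^2h\preceq\beta I$. The gradient step on $h$ and the projection are nonexpansive, and $W\ge B/2$, so
\[
\|x_t-x'_t\|\le\|x_{t-1}-x'_{t-1}\|+\frac{6\eta\tau}B\mu_t .
\]
An unchanged user contributes $|w_i-w'_i|\le6|a_i-a'_i|$ to $\mu_t$, and the replaced user contributes at most $2$. Thus $\sum_{t\le t_0}\mu_t\le6\cdot3+2=20$. Summing the last display over $t\le t_0$ gives $\|x_{t_0}-x'_{t_0}\|\le120\eta\tau/B=\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:priv}}

\begin{proof}
If the replaced user is never used, there is nothing to prove. Otherwise that user belongs to exactly one group $s$. The point $y_{s-1}$ has the same law on both datasets, and the later phases are post-processing of $y_s$. So it suffices to fix $y_{s-1}$ and show that $y_s\approx_{\eps,\delta}y'_s$.

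If both $S_s$ and $S'_s$ exceed $B/6$, both tests fail and $y_s=y'_s=y_{s-1}$. Otherwise Lemma~\ref{lm:sens} applies, after exchanging the datasets if necessary. It gives $|S_s-S'_s|\le3$ and $\|\bar x_s-\bar x'_s\|\le\Delta=120\eta_s\tau/B$. Since $B\ge72\log(4/\delta)/\eps$,
\[
\frac{2\Delta}\eps\sqrt{2\log(2.5/\delta)}\le\frac{10\sqrt2}3\cdot\frac{\eta_s\tau}{\sqrt{\log(4/\delta)}}<5\eta_s\tau .
\]
Apply both parts of Proposition~\ref{prop:noise} with parameters $(\eps/2,\delta/2)$ and compose:
\[
(S_s+\nu_s,\ \bar x_s+\zeta_s)\approx_{\eps,\delta}(S'_s+\nu_s,\ \bar x'_s+\zeta_s).
\]
The point $y_s$ is a function of this pair.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:agree}}

\begin{proof}
Consider a step of the plain run, and condition on $x_{t-1}$, which is independent of the current batch. For $i\ne j$, let $Y=\|q_{t,i}-q_{t,j}\|/\sigma$. Then $\E Y^2\le2$. Moreover, $Y$ depends on $2m$ independent samples, and changing one of them changes $Y$ by at most $2/\sqrt m$. Proposition~\ref{prop:mcd} gives $\E e^Y\le e^{\sqrt2+1}\le e^3$, and therefore
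\[
\E\,\varphi(\|q_{t,i}-q_{t,j}\|)\le\E e^{Y-\lambda}\le e^{3-\lambda}.
\]
The same bound holds for $i=j$. So the scores of the plain run, summed over all phases, have expectation at most $ne^{3-\lambda}$. By Markov's inequality, this sum is at most $1/6$ except with probability $6ne^{3-\lambda}\le1/(nm)$.

A score of at most $1/6$ produces weight $1$, and a phase with $S_s\le1$ passes its test. On this event, induction on the steps shows that Algorithm~\ref{alg:loc} coincides with the plain run.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:loc}}

\begin{proof}
Put $\bar x_0=x^*$. In the plain run, $g_t$ is the mean of $Bm$ fresh sample gradients. Conditioned on the earlier phases, Proposition~\ref{prop:sgd} thus applies to phase $s$ with $u=\bar x_{s-1}$ and $V=\sigma^2/B$. It gives
\[
\E[F(\bar x_s)-F(\bar x_{s-1})]\le\frac{\E\|y_{s-1}-\bar x_{s-1}\|^2}{2\eta_sT}+\frac{\eta_s\sigma^2}B .
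\]
The numerator is at most $R^2$ for $s=1$, and at most $\E\|\zeta_{s-1}\|^2=25\eta_{s-1}^2\tau^2d$ for $s\ge2$. Sum over $s$, using $\eta_{s-1}=r\eta_s$, $\sum_s\eta_s\le2\eta_1$ and the definitions of $M$ and $\eta_1$:
\begin{align*}
\E[F(\bar x_k)-F(x^*)]
&\le\frac{R^2}{2\eta_1T}+\frac{25\eta_1r\tau^2d}T+\frac{2\eta_1\sigma^2}B\\
&\le\frac{R^2}{2\eta_1T}+\frac{\eta_1M^2}T
\le\frac{3RM}{2T}+\frac{60\lambda\beta R^2}T .
\end{align*}
Since $T\ge n/(2kB)$, the right-hand side is at most
\[
3LR\sqrt{\frac k{nm}}+\frac{\lambda kB}n\left(15LR\sqrt{\frac{rd}m}+120\beta R^2\right).
\]
Finally, $\eta_1\le R/(5\tau\sqrt{rd})$, $k\ge1$ and $r^k\ge nm$, so the last perturbation costs
\[
\E[F(y_k)-F(\bar x_k)]\le L\,\E\|\zeta_k\|\le5L\eta_k\tau\sqrt d\le LR\,r^{1/2-k}\le\frac{LR}{\sqrt{nm}} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Replace $\eps$ by $\min\{\eps,1\}$, which affects the hypotheses and the bound only by constant factors. If $n$ is below a constant, so is $m$, and any fixed point of $\X$ has excess risk at most $2GDd=O(GDd/\sqrt{nm})$. We may therefore assume that $n$ is large.

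Take $r=2/\eps$. We check that $kB\le n$. The hypothesis on $n$ gives $\sqrt{n\eps}=\Omega(\log(n/\delta))$, so $B=O(\sqrt{n/\eps})$ and it suffices to show that $k=o(\sqrt{n\eps})$.
\begin{itemize}
\item If $\eps\ge n^{-1/2}$, then $k=O(\log n\log\log n)$, while $\sqrt{n\eps}\ge n^{1/4}$.
\item If $\eps<n^{-1/2}$, then $r>\sqrt n$ and $k=O(\log\log n)$, while $\sqrt{n\eps}=\Omega(\log n)$.
\end{itemize}
So Theorem~\ref{thm:euclid} applies. With \eqref{eq:convert}, it bounds the excess risk by
\[
\tilde O\left(\frac{GDd}{\sqrt{nm}}+\frac{GDd^{3/2}}{n\eps^{3/2}\sqrt m}+\frac{\beta D^2d}{n\eps}\right).
\]
The first two terms are within the claimed bound. By the hypothesis on $\beta$, the third is at most
\[
\frac{GDd}{n\eps\sqrt m}\cdot\tilde O\Big(\sqrt n\,\eps+\frac{\sqrt d}\eps\Big)
=GD\cdot\tilde O\left(\frac d{\sqrt{nm}}+\frac{d^{3/2}}{n\eps^2\sqrt m}\right).\qedhere
\]
\end{proof}

\end{document}
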